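# A Short Deterministic Proof of the Regret Bound for Factorization Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the FactorUCB regret bound of Wang, Wu, and Wang (2017), with its printed constants and without its third term. The proof uses no concentration inequality and holds run by run, for arbitrary noise and user arrivals. The original theorem leaves two hypotheses informal: "proper initialization" and "sufficiently large" regularization. We read the first as the convergence property for which the original analysis invokes it, and weaken the required rate from geometric to inverse square root. For the second we give explicit thresholds that do not depend on the horizon. Two examples show that the bound is false without qualifications of this kind.

## Introduction

Interactive recommenders must learn user and item factors while choosing which feedback to collect. FactorUCB (Wang, Wu, and Wang 2017) does this by combining alternating least squares (ALS) with two exploration bonuses. The main theorem of that paper bounds its regret by $O(\sqrt T\ln T)$ with high probability.

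The published analysis has two sources of complexity. First, it builds a confidence ellipsoid for each of two coupled regressions. This requires expanding both estimation errors, applying a self-normalized martingale inequality, and controlling the error that each regression passes to the other. Second, it turns "proper initialization" into q-linear convergence of the estimates by appeal to Uschmajew (2012).

We observe that the convergence property makes the first part unnecessary. After $n$ updates, a Gram matrix has grown at most linearly in $n$, while the squared error has decayed at least like $1/n$. Their product is bounded, so the estimate stays inside its confidence ellipsoid. Optimism, one determinant and a count of user-item pairs then give the regret bound.

Our theorem is conditional on that convergence property. We do not derive it from an initial condition for unlimited horizons, and with the zero initialization in the original pseudocode the regret can in fact be linear. We do derive it from a warm start, under Gaussian noise, for horizons up to any fixed multiple of the item regularization parameter.

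## Related work

The closest work is the original proof, in the supplement to Wang, Wu, and Wang (2017). We know of no simpler one. FactorUCB extends the hidden-feature bandit of Wang, Wu, and Wang (2016) with the collaborative reward model of Wu et al. (2016), and its confidence sets follow Abbasi-Yadkori, Pál, and Szepesvári (2011). Dadkhahi and Negahban (2018) study a related alternating algorithm and leave its regret analysis open. Kim et al. (2025) show that linear bandit algorithms which ignore latent features can suffer linear regret. Our first example has the same cause.

Several steps below are standard: optimism (Auer 2002), the determinant argument (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011), and summing inverse square roots of visit counts (e.g., Jaksch, Ortner, and Auer 2010). We prove the forms we need and use no lemma of the original paper.

## Methodology

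### The FactorUCB Algorithm

There are $N$ users and $M$ items. Item $a$ has observed features $\mathbf x_a\in\mathbb R^d$ and an unknown factor $\mathbf v_a^*\in\mathbb R^l$. The unknown user factors $\boldsymbol\theta_u^*$ are the columns of $\boldsymbol\Theta^*\in\mathbb R^{(d+l)\times N}$. Superscripts $\mathbf x$ and $\mathbf v$ denote the first $d$ and last $l$ rows. Each user has a known probability vector $\mathbf w_u$ of influence weights, a column of a matrix $\mathbf W$.

At trial $t$, user $u_t$ arrives and is shown item $a_t$. The reward is $r_t=\mu_{a_t,t}+\eta_t$, where $\eta_t$ is noise. The mean rewards and the regret are
$$\mu_{a,t}=(\mathbf x_a,\mathbf v_a^*)^{\mathsf T}\boldsymbol\Theta^*\mathbf w_{u_t},\qquad \mathbf R(T)=\sum_{t=1}^T\big(\max_a\mu_{a,t}-\mu_{a_t,t}\big).$$

We assume $\|(\mathbf x_a,\mathbf v_a^*)\|_2\le L$ and $\|vec(\boldsymbol\Theta^*)\|_2\le S$. The original paper introduces $S$ as a bound on each column, but the bias term $\sqrt{\lambda_1}S$ in its Lemma 1 uses it for the whole matrix. Example 2 shows that its theorem needs this too. We write
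$$D=(d+l)N,\qquad \Omega=\sum_{t=1}^T\sum_{j=1}^N w_{u_t,j}^2\ \ge\ T/N.$$

**Algorithm 1 (FactorUCB).** Choose initial estimates satisfying the constraints in step 4. Set $\mathbf A_1=\lambda_1\mathbf I$, $\mathbf b_1=\lambda_1vec(\hat{\boldsymbol\Theta}_1)$, $\mathbf C_{a,1}=\lambda_2\mathbf I$ and $\mathbf d_{a,1}=\lambda_2\hat{\mathbf v}_{a,1}$. Zero initial estimates give the original pseudocode. At trial $t$:

1. Form $\mathbf z_{a,t}=vec\big((\mathbf x_a,\hat{\mathbf v}_{a,t})\mathbf w_{u_t}^{\mathsf T}\big)$, $\ \mathbf y_t=\hat{\boldsymbol\Theta}_t^{\mathbf v}\mathbf w_{u_t}$ and $\hat\mu_{a,t}=\mathbf z_{a,t}^{\mathsf T}vec(\hat{\boldsymbol\Theta}_t)$.
2. Show an item $a_t$ with the highest score
$$\hat\mu_{a,t}+\beta_t\|\mathbf z_{a,t}\|_{\mathbf A_t^{-1}}+\beta_{a,t}\|\mathbf y_t\|_{\mathbf C_{a,t}^{-1}},$$
and put $\mathbf z_t=\mathbf z_{a_t,t}$.
3. Add $\mathbf z_t\mathbf z_t^{\mathsf T}$ to $\mathbf A$ and $r_t\mathbf z_t$ to $\mathbf b$. Add $\mathbf y_t\mathbf y_t^{\mathsf T}$ to $\mathbf C_{a_t}$ and $(r_t-\mathbf x_{a_t}^{\mathsf T}\hat{\boldsymbol\Theta}_t^{\mathbf x}\mathbf w_{u_t})\mathbf y_t$ to $\mathbf d_{a_t}$.
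4. Obtain the new estimates by Euclidean projection of $\mathbf A^{-1}\mathbf b$ and $\mathbf C_{a_t}^{-1}\mathbf d_{a_t}$ onto the constraints $\|\boldsymbol\theta_u\|_2\le S$ and $\|(\mathbf x_a,\mathbf v_a)\|_2\le L$.

The constraints guarantee
$$\|\mathbf z_t\|_2\le L\|\mathbf w_{u_t}\|_2\le L,\qquad \|\mathbf y_t\|_2\le S.\tag{1}$$

The radii are those of the original paper. Let $\delta\in(0,1)$, write $\rho_i=q_i+\epsilon_i>0$ for its ALS constants, and put $G_i(t)=\sum_{s=1}^t\rho_i^s$. Then
$$\begin{aligned}
\beta_t&=\sqrt{\ln\frac{\det\mathbf A_t}{\delta\lambda_1}}+\sqrt{\lambda_1}S+\frac{2G_1(t)}{\sqrt{\lambda_1}},\\
\beta_{a,t}&=\sqrt{\ln\frac{\det\mathbf C_{a,t}}{\delta\lambda_2}}+\sqrt{\lambda_2}L+\frac{2G_2(t)}{\sqrt{\lambda_2}}.
\end{aligned}\tag{2}$$
We take $\lambda_1,\lambda_2\ge1$ throughout. Let $\alpha_T^u$ and $\alpha_T^a$ be the maxima of $\beta_t$ and $\beta_{a,t}$ over all $t\le T$ and all items.

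### Regret Analysis

In the original analysis, proper initialization serves to make the estimates converge q-linearly to the true factors (see the discussion after its Eq (8)). We therefore take it to mean two things. The initial user and item errors are at most $S$ and $L$, as they are for the zero start. And each update of an estimate multiplies its error by at most a given constant $\rho<1$.

We need less than this. Let $n_{a,t}$ count the times item $a$ was shown before trial $t$. Our hypothesis is that, for some $\kappa\ge1$, all items $a$ and all $t\le T$,
$$\|\hat{\mathbf v}_{a,t}-\mathbf v_a^*\|_2^2\le\frac{\kappa L^2}{\kappa+n_{a,t}},\qquad
\|vec(\hat{\boldsymbol\Theta}_t-\boldsymbol\Theta^*)\|_2^2\le\frac{\kappa S^2}{\kappa+t-1}.\tag{3}$$
Proper initialization implies Eq (3) with $\kappa=1/(1-\rho)$, because $\rho^{2n}\le e^{-n/\kappa}\le\kappa/(\kappa+n)$. The zero estimate satisfies Eq (3) for any item not yet shown, so exploration remains necessary.

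Let $k_t$ be the number of trials $s\le t$ with $(a_s,u_s)=(a_t,u_t)$.

**Lemma 1** *Suppose Eq (3) holds, $\lambda_1\ge\kappa L^2$ and $\lambda_2\ge9\kappa S^2$. Then for all $a$ and $t\le T$,*
$$\|\hat{\mathbf v}_{a,t}-\mathbf v_a^*\|_{\mathbf C_{a,t}}\le\sqrt{\lambda_2}L,\qquad
\|vec(\hat{\boldsymbol\Theta}_t-\boldsymbol\Theta^*)\|_{\mathbf A_t}\le\sqrt{\lambda_1}S,\tag{4}$$
$$\|\mathbf y_t\|_{\mathbf C_{a_t,t}^{-1}}\le2/\sqrt{k_t}.\tag{5}$$

In particular, $\alpha_T^u$ and $\alpha_T^a$ bound the weighted estimation errors, as the original theorem specifies. From now on we assume $\rho_2<1$. Otherwise the last term of the bound below is at least $2LST$, which no regret can exceed.

**Theorem 1** *Assume proper initialization of ALS, or merely Eq (3). Let $\lambda_1$ and $\lambda_2$ be large enough that*
$$\lambda_2\ge9\kappa S^2,\qquad
\sqrt{\lambda_2}L\ge4\sqrt{MN}+\sqrt{l\ln\frac{N\lambda_2}{\delta}}+\frac2{1-\rho_2},\qquad
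\lambda_1S^2\ge400M\lambda_2L^2.\tag{6}$$
*Then the regret of FactorUCB satisfies*
$$\begin{aligned}
\mathbf R(T)\le{}&2\alpha_T^u\sqrt{2(d+l)NT\ln\Big(1+\frac{L^2\Omega}{\delta\lambda_1(d+l)N}\Big)}\\
&+2\alpha_T^a\sqrt{2lT\ln\Big(1+\frac{S^2\Omega}{\delta\lambda_2l}\Big)}+2\alpha_T^aG_2(T).
\end{aligned}\tag{7}$$
*The inequality remains true without its last term.*

Eq (7) is the original paper's Eq (7). Complete proofs are in the supplementary material below. Three points deserve comment.

First, the conclusion holds on every run that satisfies Eq (3). If convergence holds surely, or with probability at least $1-\delta$, so does the bound. No further failure probability is incurred.

Second, Eq (6) does not involve $T$, the noise or the reward gaps. For $\rho_1,\rho_2<1$, one fixed choice of regularization therefore gives $O(\sqrt T\ln T)$ regret for as long as Eq (3) holds. The number of items does not appear in Eq (7), but it enters through $\lambda_1$ and hence $\alpha_T^u$. Example 2 shows that this cannot be avoided.

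Third, Eq (3) can be derived from a condition on the starting point when the horizon is limited. The following statement is not needed for Theorem 1.

**Proposition 1** *Suppose $\eta_t$ is $N(0,\sigma^2)$ given the past and $(u_t,a_t)$. For every $K>0$ there is $\gamma=\gamma(K,L,S)>0$ with the following property. Suppose the initial errors $\|vec(\hat{\boldsymbol\Theta}_1-\boldsymbol\Theta^*)\|_2$ and $\|\hat{\mathbf v}_{a,1}-\mathbf v_a^*\|_2$ are at most $\gamma$, $\lambda_2$ is sufficiently large, and $\lambda_1\ge\lambda_2$. Then, with probability at least $1-\delta$, Eq (3) holds with $\kappa=\lambda_2/(9S^2)$ for all $t\le K\lambda_2$.*

Together with Eq (6), this gives Eq (7) with probability at least $1-\delta$ for all $T\le K\lambda_2$, with no assumption on later iterates.

## Examples

Two synthetic instances show why the hypotheses must be made explicit. In both, $d=l=L=S=1$, and $\delta,\rho_1,\rho_2\in(0,1)$ are fixed.

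### Example 1: the zero initialization

Take one user with $\boldsymbol\theta^*=(0,\gamma)$, where $0<\gamma\le1$. Take three items with $(\mathbf x_a,\mathbf v_a^*)$ equal to $(1,0)$, $(-1,0)$ and $(0,\gamma)$. Start all estimates at zero.

While all latent estimates vanish, so do $\mathbf y_t$ and the latent coordinate of $\mathbf z_t$. The updates then keep the latent estimates at zero, whatever the rewards. The third item therefore always scores zero, while at least one of the other two has a positive score. Hence $\mathbf R(T)=\gamma^2T$ on every run.

For fixed $\lambda_1,\lambda_2$, this violates Eq (7) at large $T$. The start is within $\gamma$ of the truth, so no fixed initialization radius can replace Eq (3) for unlimited horizons.

### Example 2: the number of items and the norm bound

Take $N$ users with $\boldsymbol\theta_u^*=(0,1)$ and all influence weights equal to $1/N$. Take $M\ge100$ items with $\mathbf x_a=0$, $\mathbf v_1^*=1/4$, and $\mathbf v_a^*=-1/4$ for $a>1$. Use noiseless rewards and start at the true factors. The estimates never move, so Eq (3) holds with $\kappa=1$. All items have the same user bonus, $\mathbf y_t=1$, and $\mathbf C_{a,t}=\lambda_2+n_{a,t}$.

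Fix $c>0$, set $\lambda_1=cM\lambda_2$ and $T=\lceil M\lambda_2/2\rceil$, and let $\lambda_2\to\infty$. Then $\alpha_T^u\sim\sqrt{\lambda_1}$ and $\alpha_T^a\sim\sqrt{\lambda_2}$. At each trial some inferior item has $n_{a,t}\le\lambda_2$, and so has item bonus at least $1/\sqrt2$. Item 1 can thus be chosen only if
$$\frac{\alpha_T^a}{\sqrt{\lambda_2+n_{1,t}}}\ge\frac1{\sqrt2}-\frac12>\frac15.$$
For large $\lambda_2$ it is chosen at most $25\lambda_2\le T/2$ times, so $\mathbf R(T)\ge T/4$. The right side of Eq (7), divided by $T$, tends to
$$\sqrt{32Nc\ln\Big(1+\frac1{4c\delta N^2}\Big)}+\sqrt{\frac{16}M\ln\Big(1+\frac M{2\delta N}\Big)}.$$

For $N=1$, this is below $1/4$ when $c$ is small and $M$ is large. The linear dependence of $\lambda_1/\lambda_2$ on $M$ in Eq (6) is therefore necessary. In particular, taking $\lambda_1=\lambda_2$ large does not suffice.

For $N>512/\delta$, the limit is at most $2\sqrt{8/(\delta N)}<1/4$ for every $c$. So Theorem 1 would be false if $S$ bounded only the individual columns of $\boldsymbol\Theta^*$.

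## Conclusions

Under the convergence property on which the original analysis rests, the FactorUCB regret bound has a short deterministic proof, and an inverse square root rate suffices. The bound can fail for the printed zero initialization, and its regularization must reflect the number of items. We leave open which conditions on the start and on user arrivals secure Eq (3), under noise, for substantially longer horizons than those of Proposition 1.

## Supplementary Material

### Proof of Lemma 1

By Eq (1) and the lower bounds on $\lambda_1,\lambda_2$,
$$\mathbf C_{a,t}\preceq\lambda_2\frac{\kappa+n_{a,t}}\kappa\mathbf I,\qquad \mathbf A_t\preceq\lambda_1\frac{\kappa+t-1}\kappa\mathbf I.$$
Multiplying by the bounds in Eq (3) gives Eq (4).

Eq (3) also gives
$$\|vec(\hat{\boldsymbol\Theta}_t-\boldsymbol\Theta^*)\|_2\le\tfrac13\sqrt{\lambda_2/t}.\tag{8}$$
Let $s_1<\dots<s_k=t$, with $k=k_t$, be the trials of the pair $(a_t,u_t)$ so far, and let $\bar{\mathbf y}$ be the mean of the $\mathbf y_{s_j}$. Since $\lambda_2\mathbf I\succeq\mathbf y_t\mathbf y_t^{\mathsf T}$,
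$$\mathbf C_{a_t,t}\succeq\sum_{j=1}^k\mathbf y_{s_j}\mathbf y_{s_j}^{\mathsf T}\succeq k\bar{\mathbf y}\bar{\mathbf y}^{\mathsf T},\qquad\text{so}\qquad\|\bar{\mathbf y}\|_{\mathbf C_{a_t,t}^{-1}}\le\frac1{\sqrt k}.$$
By Eq (8) and $s_j\ge j$, each $\mathbf y_{s_j}$ is within $\frac13\sqrt{\lambda_2/j}$ of $\boldsymbol\Theta^{*\mathbf v}\mathbf w_{u_t}$. As $\sum_{j\le k}j^{-1/2}\le2\sqrt k$, we get $\|\mathbf y_t-\bar{\mathbf y}\|_2\le\sqrt{\lambda_2/k}$. Hence $\|\mathbf y_t-\bar{\mathbf y}\|_{\mathbf C_{a_t,t}^{-1}}\le1/\sqrt k$, and the triangle inequality gives Eq (5). ∎

### Proof of Theorem 1

Eq (6) implies the conditions of Lemma 1. Put
$$\xi=\frac{L^2\Omega}{\delta\lambda_1D},\qquad U=\sqrt{2DT\ln(1+\xi)},\qquad h=l\ln\Big(1+\frac{S^2\Omega}{\delta\lambda_2l}\Big).$$
We must show $\mathbf R(T)\le2\alpha_T^uU+2\alpha_T^a\sqrt{2Th}$.

**One trial.** For every item,
$$\hat\mu_{a,t}-\mu_{a,t}=\mathbf y_t^{\mathsf T}(\hat{\mathbf v}_{a,t}-\mathbf v_a^*)+(\mathbf x_a,\mathbf v_a^*)^{\mathsf T}(\hat{\boldsymbol\Theta}_t-\boldsymbol\Theta^*)\mathbf w_{u_t}.$$
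By Eqs (4) and (8), its absolute value is at most $\beta_{a,t}\|\mathbf y_t\|_{\mathbf C_{a,t}^{-1}}+\alpha_T^a/(3\sqrt t)$. The score of $a_t$ is at least that of the best item. Using Eq (5) and $k_t\le t$,
$$\begin{aligned}
\max_a\mu_{a,t}-\mu_{a_t,t}
&\le\alpha_T^u\|\mathbf z_t\|_{\mathbf A_t^{-1}}+2\alpha_T^a\|\mathbf y_t\|_{\mathbf C_{a_t,t}^{-1}}+\frac{2\alpha_T^a}{3\sqrt t}\\
&\le\alpha_T^u\|\mathbf z_t\|_{\mathbf A_t^{-1}}+\frac{5\alpha_T^a}{\sqrt{k_t}}.
\end{aligned}$$

**Summing over trials.** Let $p_t=\|\mathbf z_t\|^2_{\mathbf A_t^{-1}}\le L^2/\lambda_1\le1$. Then $p_t\le2\ln(1+p_t)$ and $\det\mathbf A_{t+1}=(1+p_t)\det\mathbf A_t$. The AM–GM inequality for the eigenvalues of $\mathbf A_{T+1}$, with Eq (1), gives
$$\sum_tp_t\le2\ln\frac{\det\mathbf A_{T+1}}{\lambda_1^D}\le2D\ln(1+\xi).$$
A user-item pair that occurs $n$ times contributes at most $2\sqrt n$ to $\sum_tk_t^{-1/2}$, and there are $MN$ pairs. Applying Cauchy–Schwarz to each sum,
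$$\mathbf R(T)\le\alpha_T^uU+10\alpha_T^a\sqrt{MNT}.\tag{9}$$

**Recovering the printed form.** If $\xi\le1$, then $2\ln(1+\xi)\ge\xi$, and any sequence of items satisfies
$$\mathbf R(T)\le2LS\sum_t\|\mathbf w_{u_t}\|_2\le2LS\sqrt{T\Omega}\le2S\sqrt{\lambda_1DT\xi}\le2\alpha_T^uU.$$

Now let $\xi>1$, so that $U\ge\sqrt{DT}$. By AM–GM and $T\le N\Omega$,
$$\det\mathbf C_{a,t}\le(\lambda_2+S^2T/l)^l\le(N\lambda_2)^le^h.$$
Eq (2) and the middle condition in Eq (6) then give
$$4\sqrt{MN}\le\alpha_T^a\le\sqrt h+2\sqrt{\lambda_2}L.$$
With the last condition in Eq (6),
$$\begin{aligned}
10\alpha_T^a\sqrt{MNT}&\le20L\sqrt{\lambda_2MNT}+10\sqrt{MN}\sqrt{Th}\\
&\le S\sqrt{\lambda_1DT}+\tfrac52\alpha_T^a\sqrt{Th}\\
&\le\alpha_T^uU+2\alpha_T^a\sqrt{2Th}.
\end{aligned}$$
Substituting into Eq (9) completes the proof. ∎

### Proof of Proposition 1

Let $\Delta_t$ be the maximum of $\|vec(\hat{\boldsymbol\Theta}_t-\boldsymbol\Theta^*)\|_2$ and all $\|\hat{\mathbf v}_{a,t}-\mathbf v_a^*\|_2$. Put $m=\min(L,S)/\sqrt{1+9KS^2}$ and $\gamma=\frac12me^{-KLS}$. It suffices to show that $\Delta_t\le m$ for $t\le K\lambda_2$. The updates give
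$$\begin{aligned}
\mathbf b_t-\mathbf A_tvec(\boldsymbol\Theta^*)&=\lambda_1vec(\hat{\boldsymbol\Theta}_1-\boldsymbol\Theta^*)+\sum_{s<t}\mathbf z_s\big(\eta_s+(\mathbf v^*_{a_s}-\hat{\mathbf v}_{a_s,s})^{\mathsf T}\boldsymbol\Theta^{*\mathbf v}\mathbf w_{u_s}\big),\\
\mathbf d_{a,t}-\mathbf C_{a,t}\mathbf v_a^*&=\lambda_2(\hat{\mathbf v}_{a,1}-\mathbf v_a^*)+\sum_{s<t:\,a_s=a}\mathbf y_s\big(\eta_s+(\mathbf x_a,\mathbf v_a^*)^{\mathsf T}(\boldsymbol\Theta^*-\hat{\boldsymbol\Theta}_s)\mathbf w_{u_s}\big).
\end{aligned}$$

Stack the $M+1$ noise sums into one vector martingale $\mathbf Z_t$. By Eq (1), $\mathbb E\|\mathbf Z_t\|_2^2\le\sigma^2(L^2+S^2)t$. Doob's maximal inequality states that $\Pr(\max_{t\le n}\|\mathbf Z_t\|_2\ge c)\le\mathbb E\|\mathbf Z_n\|_2^2/c^2$. So if $\lambda_2\ge\sigma^2(L^2+S^2)K/(\delta\gamma^2)$, then with probability at least $1-\delta$ we have $\|\mathbf Z_t\|_2\le\gamma\lambda_2$ for all $t\le K\lambda_2$.

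On this event, multiply the two identities by $\mathbf A_t^{-1}$ and $\mathbf C_{a,t}^{-1}$, whose norms are at most $1/\lambda_1$ and $1/\lambda_2$. Projection onto a convex set containing the truth cannot increase the error, so
$$\Delta_t\le2\gamma+\frac{LS}{\lambda_2}\sum_{s<t}\Delta_s.$$
By induction, $\Delta_t\le2\gamma(1+LS/\lambda_2)^{t-1}\le2\gamma e^{KLS}=m$. ∎
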